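# OPTIMAL POLICY SHARING WITHOUT REPLAY RESERVES IN CONTINUAL REINFORCEMENT LEARNING WITH LATENT FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that moves among $K$ unlabeled environments should learn each one, protect those it cannot currently observe, and deploy few policies. The existing joint guarantee pays for protection with replay reserves that grow with the number of environments sharing a policy. It ensures sharing only under margin, alignment, and overlap conditions. We remove the reserves and these three conditions. Under separation, mixing, state coverage, and value approximation, our learner identifies all $S$ segments, preserves every previously evaluated policy's return up to $\varepsilon$, and becomes $\varepsilon$-optimal in every environment. It uses $\widetilde O(K\varepsilon^{-2}+S\Delta^{-2})$ observations, where $\Delta$ is a separation bound, and this rate is optimal up to logarithms. For any fixed $\beta\in(0,1]$, it ends with no more policies than an oracle needs to serve every environment within $(1-\beta)(1-\gamma)\varepsilon$ at all states, where $\gamma$ is the discount. The factor $1-\gamma$ is sharp. With $1+\beta$ in place of $1-\beta$, any finite observation budget can force $\Omega(\beta^2K)$ policies where the oracle needs one. The guarantees are statistical, and the grouping step is not computationally efficient in general.

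## 1 INTRODUCTION

In continual reinforcement learning (RL), a policy that serves several environments must be revised while only one of them supplies data. Anonymous (2027) formalize this problem for recurring latent families of MDPs. Their Theorem 1 combines identification, preservation relative to stored policies called anchors, progress, and final accuracy. With modules of capacity $h$, logging floor $p_{\log}$, and uniformly controlled structural factors, its observation bound is

$$\widetilde O\big(K\varepsilon^{-2}+K(h-1)p_{\log}^{-1}\varepsilon^{-2}+(S+K)\Delta_0^{-2}\big). \tag{1}$$

The middle term pays for sharing and can reach $K^2\varepsilon^{-3}$. The theorem nevertheless allows one module per family. A second theorem keeps a single module under a strong compatibility condition, and the discovery of compatible groups is left open. Three questions remain: *Must sharing cost additional observations? Can the groups be learned? How closely can a learner approach the best grouping?*

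Other work treats parts of the problem. PURL certifies retention through model confidence sets in finite MDPs (Anisimov et al., 2026). Policy committees cover tasks by clustering supplied task parameters (Ge et al., 2025). Appendix B discusses these results and the origins of our tools.

**What this paper adds.** Each family stores a confidence set of action-value functions. A policy is certified if it is nearly greedy for *some* member of that set. A single statistical event validates all such certificates, so later checks need no new data. The set also contains an approximation of the true value function, so policies that really can be shared pass the test.

**Contributions.**

1. **A stronger joint guarantee.** Theorem 1 eliminates the middle term of (1), protects all past anchors, and competes with the best partition of the families.
2. **A sharp threshold for sharing.** The oracle's module count is attainable at every tolerance below $(1-\gamma)\varepsilon$. Above that tolerance, it can be missed by a factor linear in $K$ (Theorem 3).
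3. **Matching lower bounds.** The observation rate is optimal up to logarithms, even when one policy is optimal for every family (Theorem 4).

| | Anonymous (2027) | This paper |
|---|---|---|
| Observations beyond routing, up to logarithms | $K\varepsilon^{-2}+K(h-1)p_{\log}^{-1}\varepsilon^{-2}$, plus $K\varepsilon^{-3}$ to ensure sharing | $K\varepsilon^{-2}$ |
| Final modules | At most $K$; one under margin, alignment, and overlap | At most the optimum at tolerance $(1-\beta)(1-\gamma)\varepsilon$ |
| Protected policies | Latest anchor | All anchors |
| Bellman completeness, action coverage, covariance conditioning | Assumed | Not used |
| Observation lower bound | None | Matching |

Table 1: The two guarantees. Section 4 also lists the requirements that our analysis adds.

## 2 PROBLEM SETUP

The families $\mathcal M_k=(\mathcal S,\mathcal A,P_k,r_k,\gamma)$, $k\in[K]$, share a standard Borel state space and $A$ actions. Put $c=1-\gamma$ and rescale rewards to $[0,c]$, so that values lie in $[0,1]$. The learner meets $S\ge K$ segments, each generated by one family. It sees their boundaries but not their labels.

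Policies are stationary and measurable, and receive no family label. Accuracy is measured by
$$\mathrm{gap}_k(\pi)=\xi_k(V_k^*-V_k^\pi),$$
where $\xi_k$ is a reporting law unknown to the learner and $\zeta w=\int w\,d\zeta$.

Write $T_k$ for the Bellman optimality operator, $P_k^\pi$ for the state kernel of $\pi$, and $P_k^*$ for the kernel of a fixed optimal policy. Set
$$R_k^\pi=(I-\gamma P_k^\pi)^{-1},\qquad d^\pi_{k,\zeta}=c\,\zeta R_k^\pi,\qquad \bar P_kw(s)=\max_a\int w\,dP_k(\cdot\mid s,a).$$
The $L_p(\rho)$ norm is $\|\cdot\|_{p,\rho}$. For $f,f':\mathcal S\times\mathcal A\to[0,1]$, define
$$g_f(s,a)=\max_bf(s,b)-f(s,a),\qquad D_{f,f'}(s)=\max_a|f-f'|(s,a),$$
and let $\pi g_f(s)=\sum_a\pi(a\mid s)g_f(s,a)$. Note that $|g_f-g_{f'}|\le2D_{f,f'}$.

A policy is *$\sigma$-optimal* for family $k$ if $V_k^\pi\ge V_k^*-\sigma$ at every state. Fix a capacity $h\le K$. Our benchmark $G(\sigma)$ is the least number of blocks in a partition of $[K]$ in which each block has at most $h$ members and a common $\sigma$-optimal policy.

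## 3 ALGORITHM AND NOTATION

We keep the vocabulary of Anonymous (2027). A *record* represents a discovered family. A *module* is one policy serving at most $h$ records. An *own slot* is a learning opportunity for the active record. The policy evaluated in that slot becomes the record's *anchor* $\bar\pi_k$. A record is *complete* after $J+1$ own slots.

**Calibration.** The inputs are $\varepsilon,\delta\in(0,1)$, $\beta\in(0,1]$, a diagnostic policy $\pi_{\rm id}$, a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$, and the constants $\Delta,t_{\rm mix},H,p$ of Section 4. Set

$$\sigma=(1-\beta)c\varepsilon,\qquad \theta=\frac\beta2,\qquad v=\frac{\beta c^2\varepsilon}{70H},\qquad J=\Big\lceil\frac1c\log\frac4v\Big\rceil. \tag{2}$$

Let $u=2^{-M}$ be the largest power of two with $u\le\frac{c^2}{10H}\min\{v,\varepsilon/J\}$, and put
$$\alpha=\min\Big\{\frac u{36\sqrt A},\frac\Delta{20}\Big\},\qquad \Lambda=\log\frac{8|\mathcal F|^2\big(S+K(J+1)M\big)}\delta .$$

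**Probes and confidence sets.** A *probe* of $\pi$ with action law $x$ runs $\pi$ for $L_1$ steps to reach a state $s$. It then plays $a\sim x(\cdot\mid s)$ and resumes $\pi$. It retains $(s,a,Y)$, where $Y$ is the discounted sum of the $L_2$ rewards starting at $(s,a)$. We take
$$L_1=t_{\rm mix}\lceil\log_2(2n_{\rm tot}/\delta)\rceil,\qquad L_2=\lceil c^{-1}\log(1/\alpha)\rceil,$$
where $n_{\rm tot}$ is the total number of probes prescribed below.

A *batch of precision $\eta$* consists of $\lceil\Lambda/\eta^2\rceil$ probes with fixed $\pi$ and $x$. With $\widehat L(f)$ the batch average of $(f(s,a)-Y)^2$, it returns

$$\mathcal C=\{f\in\mathcal F:\widehat L(f)\le\min_{\mathcal F}\widehat L+16\eta^2\}. \tag{3}$$

**Identification.** Every segment starts with a diagnostic batch of precision $\Delta/20$, with $\pi=x=\pi_{\rm id}$. The segment goes to the first record whose stored diagnostic set intersects the new set. If there is none, a new record stores the set. The algorithm stops if this would exceed $K$ records.

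**Policy evaluation.** An own slot freezes the assigned policy $\pi$ and runs batches $m=1,\dots,M$. Put $u_m=2^{-m}$, $\kappa_m=u_m^{2-p}/\theta$, and $f_0=0$. Batch $m$ has precision $\eta_m=u_m/(36\sqrt A)$. Its action law $x_m$ gives each action the mass

$$\frac{\kappa_m}{A\big(\kappa_m+g_{f_{m-1}}(s,a)\big)} \tag{4}$$

and adds the remaining mass to the first maximizer of $f_{m-1}(s,\cdot)$. The function $f_m$ minimizes that batch's loss over $\mathcal F$.

**Preservation certificates.** Record $k$ holds a set $\mathcal C_k$ and a tolerance $t_k$, initially $\mathcal F$ and $1$. Let $\mathcal C$ be the set returned by the last batch of a slot, and let $\widehat\rho$ be that batch's empirical state law. After each of its first $J$ slots, the record stores $\mathcal C_k=\mathcal C$ and $t_k=3\alpha$. After slot $J+1$ it stores

$$\mathcal C_k=\{f\in\mathcal F:\ \widehat\rho D_{f,f'}^{\,p}\le3v^p\text{ for some }f'\in\mathcal C\},\qquad t_k=\sigma+3\alpha. \tag{5}$$

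A policy $\vartheta$ is *certified* for $k$ if some *witness* $f\in\mathcal C_k$ satisfies

$$\vartheta g_f(s)\le t_k\qquad\text{for every }s. \tag{6}$$

**Sharing and regrouping.** Let $\Pi_\alpha$ contain the policies whose action probabilities are all at least $\alpha/A$. A block of at most $h$ records is *feasible* if one policy in $\Pi_\alpha$ is certified for all its members. Singletons are always feasible.

To *regroup*, choose a partition into the fewest feasible blocks, together with witnesses, breaking ties by a fixed rule. At each state, a block's module plays the action distribution of least Euclidean norm that satisfies the floor and its members' constraints (6). This policy is measurable, since it is a pointwise limit of unique quadratic-penalty minimizers, each continuous in the witnesses' values. The possible module policies form a finite set $\Pi\subset\Pi_\alpha$ that does not depend on the data.

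**Algorithm 1: Routing, evaluation, and certified regrouping**

1. Route the segment. If a record was created, regroup.
2. While the active record is incomplete and an own slot is available:
   - evaluate its assigned policy using (4), and make that policy its anchor;
   - replace $\mathcal C_k$ and $t_k$;
   - regroup all records.

## 4 ASSUMPTIONS

Let $\rho_k^\pi$ be the invariant state law of $\pi$ in family $k$. Write $\nu_k=\rho_k^{\pi_{\rm id}}\otimes\pi_{\rm id}$ and $Q_k^{\rm id}=Q_k^{\pi_{\rm id}}$.

**Assumption 1 (Family separation).** *For a supplied $\Delta\in(0,1]$, all $k\ne\ell$, and all $f\in\mathcal F$,*
$$\|f-Q_k^{\rm id}\|_{2,\nu_k}+\|f-Q_\ell^{\rm id}\|_{2,\nu_\ell}\ge\Delta .$$

The assumptions of Anonymous (2027) imply this with $\Delta=\Delta_0/A_{\rm id}$. In their notation, separation reads $\|(I-\gamma P_k^{\rm id})(Q_\ell^{\rm id}-Q_k^{\rm id})\|_{\mu_k^{\rm id}}\ge\Delta_0$. Their domination conditions give $\|(I-\gamma P_k^{\rm id})e\|_{\mu_k^{\rm id}}\le A_{\rm id}\|e\|_{2,\nu_j}$ for every $j$ and $e$ (their Proposition 9). Apply this to $Q_\ell^{\rm id}-f$ with $j=\ell$ and to $f-Q_k^{\rm id}$ with $j=k$.

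**Assumption 2 (Sampling, state coverage, and active time).**

*(a) For all $k$, $j\ge1$, and $\pi\in\Pi\cup\{\pi_{\rm id}\}$,*
$$\sup_s\|(P_k^\pi)^{jt_{\rm mix}}(s,\cdot)-\rho_k^\pi\|_{\rm TV}\le2^{-j}.$$

*(b) For supplied $p\in[1,2]$ and $H\ge1$, there are numbers $H_n$ with $c\sum_{n\ge0}\gamma^nH_n\le H$ such that, for all $k,n$, all $\pi,\pi',\vartheta\in\Pi$, and all bounded $w\ge0$,*

$$c\,\xi_k(P_k^*)^nR_k^\vartheta w\le H_n\|w\|_{p,\rho_k^\pi}, \tag{7}$$

$$c\,\|\bar P_k(P_k^*)^nR_k^\vartheta w\|_{p,\rho_k^{\pi'}}\le H_n\|w\|_{p,\rho_k^\pi}. \tag{8}$$

*(c) Each segment has room for its diagnostic batch. Each family receives $J+1$ uninterrupted own slots, the first upon discovery. The schedule depends only on past retained data and independent randomness.*

For $p=2$, (7) bounds the $L_2$ norms of state density ratios. It is the state-only counterpart of the earlier state–action coverage condition. For $p=1$, it bounds the ratios themselves. No condition compares the state laws of different families.

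A simple sufficient condition is that each family has a probability law $\mu_k$ with

$$\xi_k\le C\mu_k,\qquad C^{-1}\mu_k\le P_k(\cdot\mid s,a)\le C\mu_k\quad\text{for all }s,a. \tag{9}$$

Then $\rho_k^\pi\ge\mu_k/C$, so (a) and (b) hold for every $p$ with $t_{\rm mix}=\lceil C\rceil$ and $H=C^2$.

**Assumption 3 (Value approximation).** *For each $k$ and each $Q\in\{Q_k^*,Q_k^{\rm id}\}\cup\{Q_k^\pi:\pi\in\Pi\}$, there is $Q^\circ\in\mathcal F$ with $\|Q^\circ-Q\|_\infty\le\alpha$.*

We fix one $Q^\circ$ for each $Q$. Typically $\mathcal F$ is a net of a Lipschitz model with $d$ bounded parameters, such as a linear or neural class, so that $\log|\mathcal F|=\widetilde O(d)$. For example, the continuous-state instances of Anonymous (2027, Appendix D.10.2) satisfy (9) with $C=2$, and all their action-value functions lie in one three-dimensional space.

Some requirements differ from the earlier ones. We use trajectories, whereas that paper also permits independent one-step tuples. Our approximation is inexact but uniform over states, whereas theirs is exact almost everywhere. Our conditions concern the policies in $\Pi$. Finally, (8) and the approximation of $Q_k^*$ are additional, and they are used only in the comparison with $G(\sigma)$.

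## 5 MAIN RESULTS

Call a policy *adequate* for record $k$ if it is greedy for $Q_k^{\bar\pi_k}$ at every state, or if $k$ is complete and the policy is $\sigma$-optimal for $k$. Before a record's first slot, every policy is adequate for it. Let $\mathsf h(\zeta\mid\rho)$ be the $L_{p/(p-1)}(\rho)$ norm of $d\zeta/d\rho$, or $\infty$ if there is no density.

**Theorem 1 (End-to-end guarantee with optimal sharing).** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 has all of the following properties.*

*(i) **Identification.** Two segments receive the same record exactly when they come from the same family.*

*(ii) **Preservation.** If $\vartheta$ is assigned to family $k$ at any time and $\pi$ is its current anchor or any earlier one, then $\xi_k[(V_k^\pi-V_k^\vartheta)_+]\le\varepsilon$. For the current anchor and every law $\zeta$,*

$$\zeta\big[(T_kV_k^{\bar\pi_k}-V_k^\vartheta)_+\big]\le\frac{\sigma\,\mathbf 1\{k\text{ complete}\}}{c(1-\theta)}+\frac{\beta c\varepsilon}{2H}\,\mathsf h\big(d^\vartheta_{k,\zeta}\mid\rho_k^{\bar\pi_k}\big). \tag{10}$$

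*(iii) **Progress and accuracy.** While family $k$ has had exactly $j\le J$ own slots, its assigned policy has gap at most $\gamma^j+v/2$. From completion onward, its gap is at most $\varepsilon$.*

*(iv) **Sharing.** At any time, suppose the records can be partitioned into $B$ blocks of size at most $h$, each with a common adequate policy. Then at most $B$ modules are deployed. In particular, the module count never exceeds $G(\sigma)$ plus the number of incomplete records, and the final count is at most*
$$G\big((1-\beta)(1-\gamma)\varepsilon\big).$$

*(v) **Budget.** For every capacity $h$, the number of observations is*

$$\widetilde O\Big(\big(t_{\rm mix}+c^{-1}\big)\Lambda\Big[\frac{KAH^4}{c^9\beta^2\varepsilon^2}+\frac S{\Delta^2}\Big]\Big). \tag{11}$$

*Charge each own-slot probe of $\pi$ with action law $x$ the logging cost $\rho_k^\pi[x\,g_{Q_k^\pi}]$. The total logging cost is $O(KJA\Lambda\,\beta^{-1}u^{-p})$.*

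The proof is in Appendix C.1. Since $T_kV_k^{\bar\pi_k}\ge V_k^{\bar\pi_k}$, inequality (10) protects the anchor together with one further Bellman improvement. Its first term is the tolerance spent on sharing, and it vanishes when $\beta=1$.

For $h=K$, part (iv) gives one final module whenever the families have a common optimal policy. If their greedy actions agree at all states and for all anchors, it gives one module throughout learning. Neither conclusion needs a margin or overlapping state laws.

**Why regrouping matters.** Unlike the earlier algorithm, ours may move inactive records between modules. Part (iv) requires this freedom. Take one state, three actions, small $\varepsilon$, and four families that appear once each. The first two have optimal action sets $\{1,2\}$ and $\{1,3\}$. If the last two both have optimal set $\{1\}$, the optimum of one module requires the first two to share. If the last two have optimal sets $\{2\}$ and $\{3\}$, the optimum of two modules requires the first two to be apart.

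**Corollary 2 (Observation rate).** *Fix $\gamma,\beta,A,H$, and suppose that $t_{\rm mix}$ and $\log|\mathcal F|$ are polylogarithmic in the other parameters. Then Theorem 1 holds with*
$$\widetilde O\big(K\varepsilon^{-2}+S\Delta^{-2}\big)$$
*observations and logging cost $\widetilde O(K\varepsilon^{-p})$. Each record retains $\widetilde O(\varepsilon^{-2}+\Delta^{-2})$ probe triples.*

The proof is in Appendix C.2. When $p=1$, an own-slot probe costs $\widetilde O(\varepsilon)$ on average, as it would under a logger with floor $\Theta(\varepsilon)$. In that regime the corollary replaces $K(h-1)\varepsilon^{-3}$ by $K\varepsilon^{-2}$. When $p=2$, the comparable earlier bound is the fixed-floor rate $Kh\varepsilon^{-2}$, and the corollary removes the factor $h$.

The tolerance in part (iv) cannot be enlarged by any constant factor, uniformly over finite action sets.

**Theorem 3 (Sharpness of the sharing threshold).** *Fix $\gamma\in(0,1)$, $\beta\in(0,1]$, $\varepsilon\le1/3$, $h=K$, and $A=\lceil8/\beta\rceil$. For every $N$ there is a finite collection of instances with the following properties.*

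*(a) Each has $G\big((1+\beta)(1-\gamma)\varepsilon\big)=1$.*

*(b) For every $\alpha>0$, each satisfies Assumptions 1, 2(a,b), and 3 for all policies, with $p=H=t_{\rm mix}=1$, $\Delta=1/(2K)$, and a common class of size at most $K(1+1/\alpha)$.*

*(c) For every learner that observes at most $N$ states, there is an instance on which, with probability at least $0.9$, the learner either has gap above $\varepsilon$ on some family or deploys at least $\beta^2K/64$ modules.*

The proof is in Appendix C.3. The parameters in (b) do not depend on $N$, so no observation bound expressed in them can cross the threshold. The obstruction persists when the families' state laws dominate one another. The proof also explains why the benchmark refers to all states: a common policy with zero gap under every reporting law can be impossible to find.

**Theorem 4 (Necessary observations and exploration).** *Let $\gamma=1/2$, $A=2$, $h=K\ge2$, $S\ge2K$, $\varepsilon\le1/200$, $\Delta\le1/50$, and $p\in[1,2]$. There is a collection of instances satisfying Assumptions 1, 2(a,b), and 3 with $H=4$, $t_{\rm mix}=2$, and $\log|\mathcal F|=O(\log(K/(\varepsilon\alpha)))$, for which the following holds. Suppose a learner chooses how long to observe each segment and, on every instance, routes correctly and is $\varepsilon$-accurate with probability at least $3/4$. Then:*

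*(a) on some instance with $G(0)=1$, it takes $\Omega(K\varepsilon^{-2}+S\Delta^{-2})$ observations in expectation;*

*(b) on some instance with $G(0)=1$ and action-independent transitions, it forfeits $\Omega(K\varepsilon^{-p})$ total reward in expectation.*

The proof is in Appendix C.4. With action-independent transitions, the logging cost of a probe is the mean reward forfeited by its action. Every learner must therefore incur, somewhere in its run, the order of cost in Corollary 2.

## 6 CONCLUSION AND LIMITATIONS

Compatible groups can be discovered and protected at the observation rate of independent learning, and $(1-\gamma)\varepsilon$ is the threshold tolerance for matching an oracle's grouping.

Our result does not replace the gradient-training analysis of Anonymous (2027). We use exact least squares and test (6) at every state. Minimum regrouping contains the hitting-set problem even with one state, although every conclusion except (iv) holds for any feasible partition. The powers of $H$ and $1/c$ in (11) are not optimized and can exceed those in the earlier bound. Segment boundaries are still observed, and we report no experiments.

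## REFERENCES

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

M. Anisimov, M. Wicker, and F. Belardinelli. Provably unforgettable RL: Formal guarantees for mitigating catastrophic forgetting in continual reinforcement learning. arXiv:2612.39528, 2026.

Anonymous. Policy improvement and preservation in continual reinforcement learning with latent families. Submitted to *ICLR*, 2027.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

L. Ge, M. Lanier, A. Sarkar, B. Guresti, C. Zhang, and Y. Vorobeychik. Learning policy committees for effective personalization in MDPs with diverse tasks. *ICML*, 2025.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

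S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

S. K. Krishnamurthy, R. Zhan, S. Athey, and E. Brunskill. Proportional response: Contextual bandits for simple and cumulative regret minimization. arXiv:2307.02108, 2023.

M. M. H. Mahmud, M. Hawasly, B. Rosman, and S. Ramamoorthy. Clustering Markov decision processes for continual transfer. arXiv:1311.3959, 2013.

R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

Q. Nguyen and N. Mehta. Adversarial online multi-task reinforcement learning. *ALT*, 2023.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

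Z. Xu, K. W. Zhang, and S. A. Murphy. The fallacy of minimizing cumulative regret in the sequential task setting. arXiv:2403.10946, 2024.

## A INGREDIENTS AND PROOF IDEAS

**One event for all candidates.** Every function in a confidence set is accurate under its own family's sampling law (Lemma 5). A witness may therefore be chosen using other families' data, however adaptively.

**Relative accuracy suffices.** The law (4) samples poor actions rarely. It still estimates every action gap up to a factor $1\pm\theta$ and a small additive error (Lemma 6). Hence every certified policy is an approximate policy-iteration step (Lemmas 7 and 8).

**Good shared policies are certified.** The last anchor is nearly optimal, so the enlarged set (5) contains an approximation of $Q_k^*$ (Lemma 9). These approximations witness the oracle's partition. The learner never has to determine which members of its sets they are.

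## B RELATED WORK

**Recognition and retention.** The problem, its records and modules, and one-sided preservation against a fixed anchor come from Anonymous (2027), the closest prior work. Nguyen and Mehta (2023) prove separation-dependent identification lower bounds. Anisimov et al. (2026) already use one confidence event to certify all later updates. Their theorem concerns finite MDPs and gives retention, without final optimality or a module count.

**Small policy collections.** Mahmud et al. (2013) compress previously encountered MDPs into a few source tasks. Ge et al. (2025) prove coverage guarantees for committees under shared dynamics and Lipschitz parametric rewards. Our families are unknown, may have different dynamics, and may share a module even when their value functions are far apart.

**Estimation and policy iteration.** Least-squares confidence sets are standard (Russo and Van Roy, 2013). The Bernstein calculation in Lemma 5 follows the same pattern as Theorem 13 of Anonymous (2027). Choosing a favorable member of a confidence set is the optimism principle (Jaksch et al., 2010), which we apply to the number of modules. Inverse gap weighting is due to Abe and Long (1999) and was developed by Foster and Rakhlin (2020). The epoch scheme and the multiplicative comparison of estimated and true gaps follow Simchi-Levi and Xu (2022); Lemma 6 is a statewise $L_p$ version. Rollout evaluation and error propagation follow Kakade and Langford (2002) and Munos (2003).

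**Lower bounds.** Hiding a random partition in a large state space is a device from offline RL (Foster et al., 2022). Theorem 4(a) uses the usual change of measure (Kaufmann et al., 2016). Tradeoffs related to Theorem 4(b) appear in Krishnamurthy et al. (2023) and Xu et al. (2024).

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

Work on the event of Lemma 5.

**(i) Identification.** All diagnostic sets from family $k$ contain $(Q_k^{\rm id})^\circ$, so they intersect. A function lying in diagnostic sets of two different families would make the sum in Assumption 1 at most $18\Delta/20$, which is impossible. Induction over segments proves (i).

**(iii) Progress and accuracy.** Drop the family index. The first claim is Lemma 8(b). Now let the record be complete, with last anchor $\pi_J$ and assigned policy $\vartheta$. Lemma 8(b) gives $\mathrm{gap}(\pi_J)\le\gamma^J+v/2\le v$. Lemmas 7 and 8(a), inequality (7) with $n=0$, and $H_0\le H/c$ give
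$$\xi(V^{\pi_J}-V^\vartheta)\le\frac{\sigma}{c(1-\theta)}+\frac{33vH}{c^2}.$$
Since $1-\beta\le(1-\beta/2)^2$, the calibration (2) yields
$$\mathrm{gap}(\vartheta)\le\Big(1-\frac\beta2\Big)\varepsilon+\frac{34}{70}\beta\varepsilon\le\varepsilon .$$

**(ii) Preservation.** For a complete record, $(V^\pi-V^\vartheta)_+\le V^*-V^\vartheta$, so the first claim follows from (iii).

For an incomplete record, at most $J$ steps lead from $\pi$ through the later anchors to $\vartheta$. Each step passes from an anchor to a policy certified by that anchor's set. By Lemmas 7 and 8(a) and inequality (7), the $\xi$-integral of the positive loss in each step is at most $5uH/c^2\le\varepsilon/(2J)$. Summing proves the first claim.

For (10), integrate Lemma 8(a), whose error term is nonnegative, against $\zeta$. Then apply Lemma 7, Hölder's inequality, and $5u/c\le33v/c\le\beta c\varepsilon/(2H)$.

**(iv) Sharing.** Let $\vartheta$ be adequate for every member of a block, and put $\widetilde\vartheta=(1-\alpha)\vartheta+\alpha\,\mathrm{Unif}(\mathcal A)$. Then $\widetilde\vartheta\in\Pi_\alpha$, and $\widetilde\vartheta g_f\le\vartheta g_f+\alpha$ for every $f$. Consider a member $k$.

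- If $k$ has no anchor, then $t_k=1$ and any witness works.
- If $\vartheta$ is greedy for $Q=Q_k^{\bar\pi_k}$, then $Q^\circ\in\mathcal C_k$ by Lemma 5, and $\vartheta g_{Q^\circ}\le2\alpha$.
- If $k$ is complete and $\vartheta$ is $\sigma$-optimal, then $(Q_k^*)^\circ\in\mathcal C_k$ by Lemma 9. Since $Q_k^*\ge Q_k^\vartheta$, we have $\vartheta g_{Q_k^*}\le V_k^*-V_k^\vartheta\le\sigma$. Hence $\vartheta g_{(Q_k^*)^\circ}\le\sigma+2\alpha$.

In each case $\widetilde\vartheta$ is certified for $k$. The block is therefore feasible, and minimality of the regrouping proves the first claim. For the remaining claims, restrict a partition attaining $G(\sigma)$ to the complete records and make the other records singletons.

**(v) Budget.** There are $S$ diagnostic batches and $K(J+1)$ slots, and regrouping takes no observations. Thus
$$n_{\rm tot}=S\lceil400\Lambda/\Delta^2\rceil+K(J+1)\sum_{m=1}^M\lceil1296A\Lambda4^m\rceil=O\big(\Lambda S\Delta^{-2}+\Lambda KJAu^{-2}\big).$$
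Each probe uses $L_1+L_2$ transitions. Substituting $J=\widetilde O(1/c)$ and $u^{-1}=\widetilde O(H^2/(c^4\beta\varepsilon))$ gives (11). By Lemma 6, batch $m$ has logging cost $O(A\Lambda u_m^{-p}/\theta)$. Summing this geometric series over $m$, and then over slots, finishes the proof. ∎

### C.2 Proof of Corollary 2

Under the stated conditions, $J$, $\Lambda$, $L_1$, and $L_2$ are polylogarithmic, and $u^{-1}=\widetilde O(1/\varepsilon)$. Both cost bounds follow from Theorem 1(v). A record's two sets are determined by its first diagnostic batch and its latest evaluation batch, which gives the storage bound. ∎

### C.3 Proof of Theorem 3

**Construction.** States are triples $s=(i,j,z)\in[n]\times\mathbb Z_K\times\mathcal A^K$, with $n$ chosen below. An instance is indexed by hidden shifts $\chi\in\mathbb Z_K^n$. Let $\mu$ be the uniform state law, and let $\mu_k$ be $\mu$ conditioned on $j=k+\chi_i \pmod K$. Fix any $\omega\in[0,c\beta/4]$, put $\lambda=(1+\beta/2)c\varepsilon\le c/2$, and define
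$$\xi_k=P_k(\cdot\mid s,a)=(1-\omega)\mu_k+\omega\mu,\qquad r_k(s,a)=\lambda\mathbf 1\{a=z_k\}+\frac{ck}{2K}.$$
Segments of family $k$ start from $\xi_k$, and $\pi_{\rm id}$ is uniform.

**(a)** Consider the policy that plays $z_k$ for the unique $k\equiv j-\chi_i\pmod K$. In any family, it loses at most $\lambda$ on the first step and at most $\lambda\omega$ in expectation on each later step. Its loss from any state is therefore at most
$$\lambda(1+\omega/c)\le(1+\beta/2)(1+\beta/4)c\varepsilon\le(1+\beta)c\varepsilon .$$

**(b)** Condition (9) holds with base law $\xi_k$ and $C=1$. Every $Q_k^\pi$ equals $r_k$ plus a constant in $[0,1]$, so we may take
$$\mathcal F=\{\min(1,r_k+l\alpha):k\in[K],\ l=0,\dots,\lfloor1/\alpha\rfloor\}.$$
These functions and the $Q_k^{\rm id}$ depend only on $(z,a)$, which is uniform under every $\nu_k$. The means of $Q_k^{\rm id}$ and $Q_\ell^{\rm id}$ differ by $|k-\ell|/(2K)$. The triangle inequality gives Assumption 1.

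**(c)** Draw $\chi$ uniformly, and reveal the family labels to the learner. Condition on its observations and internal randomness. Its output policies, at most $K$ in number, are now fixed. The likelihood involves $\chi_i$ only at observed indices $i$, so the other shifts remain independent and uniform.

For a policy $\pi$, put $a_k(\pi)=\xi_k[\pi(z_k\mid s)]$ and $\bar a_k(\pi)=\mu[\pi(z_k\mid s)]$. The quantity $a_k(\pi)$ is an average of $n$ terms in $[0,1]$. The $i$th term depends only on $\chi_i$, and for uniform $\chi_i$ its mean is the $i$th term of $\bar a_k(\pi)$.

Choose $n$ so that $N/n\le\beta/24$ and $K^2e^{-n\beta^2/288}\le0.1$. The observed indices contribute at most $\beta/24$ to $a_k-\bar a_k$. Hoeffding's inequality for the remaining indices, with a union bound, shows that with probability at least $0.9$,
$$a_k(\pi)\le\bar a_k(\pi)+\beta/12\qquad\text{for every }k\text{ and every output policy }\pi .$$

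Suppose this event holds and the learner is $\varepsilon$-accurate. Since $\mathrm{gap}_k(\pi)=\lambda(1-a_k(\pi))/c$, the policy assigned to $k$ has $a_k\ge\beta/(2+\beta)\ge\beta/3$. Hence $\bar a_k\ge\beta/4$.

Let a module with policy $\pi$ serve $m$ families, and let $\phi_a(z)$ be the fraction of them with $z_k=a$. Averaging over these families gives
$$\frac\beta4\le\mu\Big[\sum_a\pi(a\mid s)\phi_a\Big]\le\frac1A+\Big(\sum_a\mathrm{Var}_\mu\,\phi_a\Big)^{1/2}\le\frac\beta8+\frac1{\sqrt m}.$$
Thus $m\le64/\beta^2$, and there are at least $\beta^2K/64$ modules. The probability bound holds on average over $\chi$, hence for some $\chi$. ∎

Taking $\omega>0$ makes the state laws dominate one another with constant $K/\omega$, independently of $N$. Taking $\omega=0$ gives the policy in (a) zero gap under every $\xi_k$. These choices justify the two remarks after the theorem.

### C.4 Proof of Theorem 4

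**Construction.** States are $(z,y,o)\in\{0,1\}^K\times[n]\times\{0,1\}$, where $n=\lfloor(24\varepsilon)^{-p}\rfloor$. Actions are $1$ and $2$. Each transition redraws $z$ and $y$ uniformly and draws $o\sim\mathrm{Ber}(1/2+\lambda_{k,a})$, with $0\le\lambda_{k,a}\le1/4$. Rewards are
$$r_k=\big(z_k+o+\psi_k(y,a)\big)/8,\qquad \psi_k\in\{0,1,2\}.$$
Segments start from the uniform law $\mu$, the diagnostic policy is uniform, and $\xi_k=\mu$ unless stated otherwise. The default stream is $1,\dots,K$, followed by $S-K$ segments of family 1.

With $\xi_k=\mu$, condition (9) holds for $C=2$. Every $Q_k^\pi$ is $r_k$ plus a function of $a$ alone. The instances below use $O(Kn)$ reward functions in total, which gives the stated class size.

The difference $Q_k^{\rm id}-Q_\ell^{\rm id}$ is $(z_k-z_\ell)/8$ plus a function independent of $z$. Its norm under $\mu\otimes\pi_{\rm id}$ is thus at least $1/(8\sqrt2)$. Since $\nu_k\ge\frac12\mu\otimes\pi_{\rm id}$, the sum in Assumption 1 is at least $1/16\ge\Delta$.

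We use one testing fact. Suppose two instances differ only in that certain transitions have Bernoulli parameters in $[1/2,3/4]$ that are at most $\lambda$ apart. Each such transition has relative entropy at most $6\lambda^2$. Suppose also that an output event has probability at least $3/4$ in the first instance and at most $1/4$ in the second. By the chain rule and data processing, the number $N'$ of these transitions in the first instance satisfies

$$6\lambda^2\,\mathbb EN'\ge\mathrm{kl}(3/4,1/4)>1/2. \tag{12}$$

**(a) Accuracy.** Set $\psi=0$, $\lambda_{k,1}=48\varepsilon$, and $\lambda_{k,2}=0$ for all $k$. Action 1 is optimal everywhere, and action 2 has optimal action gap $\gamma\cdot48\varepsilon/8=3\varepsilon$. Alternative $k$ swaps the two actions in family $k$.

Since $\mathrm{gap}_k(\pi)\ge\xi_k[\pi g_{Q_k^*}]$, an accurate policy plays the worse action with $\mu$-probability at most $1/3$. The output therefore distinguishes the base instance from each alternative. By (12), each family receives $\Omega(\varepsilon^{-2})$ expected observations in the base instance.

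**(a) Routing.** Set $\psi=0$ and give family 2 the reward function of family 1. Let $\lambda_{2,a}=12\Delta$ for both actions, with all other $\lambda_{k,a}$ zero. Every policy is optimal. Here $Q_2^{\rm id}-Q_1^{\rm id}=12\Delta/8$, so the sum in Assumption 1 for this pair is at least $12\Delta/(8\sqrt2)\ge\Delta$.

Replacing any one of the last $S-K$ segments by family 2 changes that segment's correct record, and changes only that segment's transitions. By (12), each of these segments receives $\Omega(\Delta^{-2})$ expected observations in the default stream. Since $S-K\ge S/2$, the larger of the accuracy and routing bounds proves (a).

**(b) Forfeited reward.** In the base instance, all $\lambda_{k,a}$ vanish, $\psi_k(y,1)=1$, and $\psi_k(y,2)=0$. Fix $(k,y_0)$ and change the $k$th reporting law to
$$\xi_k=(1-24\varepsilon)\mu+24\varepsilon\,\mu(\cdot\mid y=y_0).$$
For $w\ge0$ we have $\xi_kw\le(1+24\varepsilon n^{1/p})\|w\|_{p,\mu}\le2\|w\|_{p,\mu}$, so (7) still holds.

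Consider two instances with this reporting law. One keeps the base rewards, and the other sets $\psi_k(y_0,2)=2$. Accuracy forces the conditional probability of action 2 given $y_0$ to be at most $1/3$ in the first and at least $2/3$ in the second. The two runs can be coupled to agree until action 2 is played at $y_0$ in family $k$. That play must therefore occur with probability at least $1/2$.

Reporting laws are unobserved, so the same holds in the base instance. Summing over $(k,y_0)$ gives at least $Kn/2$ expected plays of action 2, each forfeiting $1/8$. ∎

## D SUPPORTING THEORETICAL RESULTS

### D.1 Sampling and confidence sets

**Lemma 5 (Simultaneous confidence).** *With probability at least $1-\delta$, every batch has the following properties. If it probes $\pi$ in family $k$ with action law $x$ and precision $\eta$, and $Q=Q_k^\pi$, $\rho=\rho_k^\pi$, then*

*(a) $Q^\circ\in\mathcal C$, and $\|f-Q\|_{2,\rho\otimes x}\le9\eta$ for every $f\in\mathcal C$;*

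*(b) $|\widehat\rho D_{f,f'}^{\,p}-\rho D_{f,f'}^{\,p}|\le\frac12\rho D_{f,f'}^{\,p}+2\eta^2$ for all $f,f'\in\mathcal F$.*

*Proof.* Given the retained history, the law of each probe's state is within $\delta/(2n_{\rm tot})$ of $\rho$ in total variation. Sequential maximal coupling lets us replace all probe states by fresh draws from their invariant laws, at total cost $\delta/2$. In this ideal experiment, each batch is i.i.d. given the preceding retained history.

We use Bernstein's inequality in the following form. Suppose $n\ge\Lambda/\eta^2$ i.i.d. variables have variance at most $s^2$ and lie within $b$ of their mean. Then their average is within $\sqrt2\,s\eta+b\eta^2/3$ of that mean, except with probability $2e^{-\Lambda}$.

Let $\bar Y=\mathbb E[Y\mid s,a]$. Then $|\bar Y-Q|\le\gamma^{L_2}\le\alpha\le\eta$. Put $Z_f=(f-Y)^2-(\bar Y-Y)^2$ and $\ell_f=\|f-\bar Y\|_{2,\rho\otimes x}^2$. We have $\mathbb EZ_f=\ell_f$, $|Z_f|\le1$, and $\mathbb EZ_f^2\le4\ell_f$. The batch average $\widehat Z_f$ thus satisfies
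$$|\widehat Z_f-\ell_f|\le\sqrt{8\ell_f}\,\eta+\tfrac23\eta^2\le\tfrac12\ell_f+5\eta^2 .$$

Since $\ell_{Q^\circ}\le4\eta^2$, we obtain $\widehat Z_{Q^\circ}\le11\eta^2$, while $\widehat Z_f\ge-5\eta^2$ for all $f$. The difference $\widehat L(f)-\widehat Z_f$ does not depend on $f$, so $Q^\circ\in\mathcal C$. Any $f\in\mathcal C$ has $\widehat Z_f\le27\eta^2$, and hence $\ell_f\le64\eta^2$. The triangle inequality gives (a).

For (b), apply Bernstein's inequality to $D_{f,f'}^{\,p}\in[0,1]$, whose variance is at most its mean.

Each batch uses at most $2|\mathcal F|^2$ inequalities, and there are at most $S+K(J+1)M$ batches. By the choice of $\Lambda$, their total failure probability is at most $\delta/2$. ∎

The remaining lemmas hold on this event, on which routing is correct. We fix a family and omit its index.

### D.2 Relative accuracy of action gaps

Consider one slot, with $Q=Q^\pi$, $\rho=\rho^\pi$, and $g=g_Q$. Define
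$$W_f(s)=\max_a\{|f-Q|(s,a)-\theta g(s,a)\}\in[0,1].$$
Every action satisfies $f\le Q+\theta g+W_f\le\max_aQ+W_f$. A maximizer of $Q$ satisfies $f\ge\max_aQ-W_f$. Thus $|\max_af-\max_aQ|\le W_f$, and so

$$(1-\theta)g-2W_f\le g_f\le(1+\theta)g+2W_f. \tag{13}$$

**Lemma 6 (Inverse-gap evaluation).** *Every $f$ in the confidence set of batch $m$ satisfies $\|W_f\|_{p,\rho}\le u_m$. Moreover, $\rho[x_mg]\le6u_m^{2-p}/\theta$.*

*Proof.* Put $W'=W_{f_{m-1}}$ and $\kappa=\kappa_m$. By induction, $\|W'\|_{p,\rho}\le2u_m$. For $m=1$ this follows from $W'\le1$.

Let $E(s)^2=A\sum_ax_m(a\mid s)(f-Q)^2(s,a)$. Lemma 5 gives $\|E\|_{2,\rho}\le9\sqrt A\,\eta_m=u_m/4$. By (4) and (13),
$$|f-Q|\le E\sqrt{1+g_{f_{m-1}}/\kappa}\le E+E\sqrt{2g/\kappa}+E\sqrt{2W'/\kappa}.$$
Apply $E\sqrt{2y/\kappa}\le ty+E^2/(2t\kappa)$ with $(y,t)=(g,\theta)$ and with $(y,t)=(W',1/8)$. Since $\theta\le1/2$,
$$\Big(\frac1{2\theta}+4\Big)\frac1\kappa=\Big(\frac12+4\theta\Big)u_m^{p-2}\le3u_m^{p-2}.$$
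Together with $W_f\le1$, this yields
$$W_f\le W'/8+E+\min\{1,\,3u_m^{p-2}E^2\}.$$
Because $\min\{1,y\}^p\le y$ for $y\ge0$, the last term has $L_p(\rho)$ norm at most $(3/16)^{1/p}u_m\le u_m/2$. The first two terms each have norm at most $u_m/4$. This closes the induction.

Finally, (4) gives $x_mg_{f_{m-1}}\le\kappa$. By (13), $x_mg\le2\kappa+4W'$. Hence $\rho[x_mg]\le2\kappa+8u_m\le6u_m^{2-p}/\theta$. ∎

### D.3 Certificates and return transport

**Lemma 7 (Every certificate is sound).** *Let $\vartheta$ be certified for a record with anchor $\pi$, and put $b=\vartheta g_{Q^\pi}$. If the record is incomplete, then $\|b\|_{p,\rho^\pi}\le5u$. If it is complete, then $b\le\sigma/(1-\theta)+w$ for some bounded $w\ge0$ with $\|w\|_{p,\rho^\pi}\le33v$.*

*Proof.* Let $f$ be a witness. In the incomplete case, (6) and (13) give $b\le6\alpha+4W_f$. Apply Lemma 6 and $6\alpha\le u$.

In the complete case, take $f'\in\mathcal C$ as in (5) and write $D=D_{f,f'}$. Since $2\eta_M^2\le u^2\le v^p$, Lemma 5(b) gives $\rho^\pi D^p\le8v^p$. Hence $\|D\|_{p,\rho^\pi}\le8v$. Using $g_{f'}\le g_f+2D$ and (13),
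$$b\le\frac{\sigma+3\alpha+2D+2W_{f'}}{1-\theta}\le\frac\sigma{1-\theta}+6\alpha+4D+4W_{f'} .$$
The last three terms have total norm at most $5u+32v\le33v$. ∎

**Lemma 8 (Improvement and propagation).**

*(a) For any policies $\pi,\vartheta$ and $b=\vartheta g_{Q^\pi}$,*
$$V^\pi-V^\vartheta\le TV^\pi-V^\vartheta\le R^\vartheta b .$$

*(b) Let $\pi_j$ be any policy assigned to a record that has had exactly $j\le J$ slots. Then*
$$\xi(V^*-V^{\pi_j})\le\gamma^j+v/2,\qquad\|\bar P(V^*-V^{\pi_j})\|_{p,\rho^{\pi_j}}\le\gamma^j+v/2 .$$

*Proof.* (a) The Bellman backup of $V^\pi$ under $\vartheta$ equals $TV^\pi-b$. Therefore
$$V^\vartheta-V^\pi=R^\vartheta(TV^\pi-V^\pi)-R^\vartheta b .$$
Now use $TV^\pi\ge V^\pi$ and $R^\vartheta w\ge w$ for $w\ge0$.

(b) Let $\pi_0,\dots,\pi_{j-1}$ be the anchors so far, and put $b_l=\pi_{l+1}g_{Q^{\pi_l}}$. However many regroupings intervened, $\pi_{l+1}$ was certified by the set stored with anchor $\pi_l$. Lemma 7 gives $\|b_l\|_{p,\rho^{\pi_l}}\le5u$.

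Combine (a) with $V^*-TV^{\pi_l}\le\gamma P^*(V^*-V^{\pi_l})$ and iterate:
$$V^*-V^{\pi_j}\le\gamma^j+\sum_{n=0}^{j-1}\gamma^n(P^*)^nR^{\pi_{j-n}}b_{j-n-1}.$$
By (7), the sum has $\xi$-integral at most $(5u/c)\sum_n\gamma^nH_n\le5uH/c^2\le v/2$. The operator $\bar P$ is monotone, subadditive, and positively homogeneous, and it fixes constants. The second bound thus follows from (8) in the same way. ∎

### D.4 An optimal witness at completion

**Lemma 9.** *The stored set of a complete record contains $(Q^*)^\circ$.*

*Proof.* The last anchor $\pi_J$ was assigned when the record had had exactly $J$ slots. Put $f=(Q^*)^\circ$ and $f'=(Q^{\pi_J})^\circ$. Lemma 5(a) gives $f'\in\mathcal C$. Since $0\le Q^*-Q^{\pi_J}\le\bar P(V^*-V^{\pi_J})$, Lemma 8(b) gives
$$\|D_{f,f'}\|_{p,\rho^{\pi_J}}\le2\alpha+\gamma^J+v/2\le v,$$
where we used $2\alpha\le v/4$ and $\gamma^J\le v/4$. By Lemma 5(b),
$$\widehat\rho D_{f,f'}^{\,p}\le\tfrac32v^p+2\eta_M^2\le3v^p .$$
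Hence $f$ belongs to the set (5). ∎
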